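# SHADOW: Competing with All Finite-State Controllers in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

When the losses of a Markov decision process (MDP) change over time, a controller with a few memory states can outperform every stationary policy. We ask how much memory a learner can compete against, and at what computational cost. We give an algorithm, SHADOW, whose regret against all randomized controllers with $m$ memory states is $\tilde O(S\sqrt{mADT})$, for every $m$ at once. Here $S$ and $A$ count states and actions, $T$ is the horizon, and $D$ is the recovery time of the MDP. The learner acts on one trajectory, with adversarial losses, unknown transitions and no mixing assumption. Its running time is polynomial and does not depend on $m$. The rate $\sqrt{mT}$ is optimal up to logarithms. Under bandit feedback, a variant achieves regret of order $m^{1/3}T^{2/3}$, which is optimal in $T$.

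## 1 Introduction

In an adversarial MDP the transitions are fixed and the losses vary arbitrarily [1]. Performance is usually measured against the best stationary policy. That benchmark is justified when the losses are fixed, because some stationary policy is then optimal in the long run. It is weak when they vary. A controller with memory can follow a periodic schedule, or use a random timer to change its behaviour halfway through. Either ability can save a constant fraction of the total loss.

Without resets or mixing, even the stationary benchmark is costly to meet. Chandrasekaran and Tewari [2] obtain $\sqrt T$ regret for a known communicating MDP by treating every deterministic policy as an expert, which takes exponential time. The same approach is worse for controllers with $m$ memory states. A randomized controller has order $m^2$ parameters, so a net over the class has size $\exp(\tilde O(m^2))$ and gives regret $\tilde O(m\sqrt T)$. This is vacuous once $m$ reaches $\sqrt T$. Our question is: *what is the optimal regret against finite-state controllers, and can an efficient learner attain it?*

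**Contributions.** We show that the optimal rate is $\tilde\Theta(\sqrt{mT})$, and that it is attained in polynomial time even when the transitions are unknown (Theorem 2 and Proposition 3). Sublinear regret is therefore possible up to memory $T/\mathrm{polylog}\,T$, and impossible at memory $T$. The proof has two independent parts.

- The state-action probabilities of any $m$-state controller, as functions of time, have Fourier coefficients of total size $\tilde O(S\sqrt{mA})$. One convex program can thus replace the search over controllers, and it yields a task planner.
- A shield executes the plans of *any* planner in the unknown MDP, with overhead $\tilde O(S\sqrt{ADT})$. It follows a simulated trajectory and hands control to a separately learned backup policy whenever it loses that trajectory.

We also remove the need to know the recovery time (Corollary 1) and treat bandit feedback (Theorem 3).

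**Related work.** Most results on adversarial MDPs belong to one of two groups. (**A**) The process forgets its past, through mixing [1, 3] or episodic resets [4, 5]. Optimal rates with unknown transitions are now available in the episodic case [5]. General finite policy classes are treated in [3], under mixing and in time linear in the size of the class. (**B**) The process is only communicating, and the learner must steer it onto the trajectory of each new policy. Deterministic transitions admit efficient algorithms [2, 6]. For stochastic transitions, the existing results assume a known kernel of diameter $\Delta$ and a state in which the agent can wait. They give $\tilde O(\Delta^2\sqrt{ST})$ regret in exponential time [2]. Under bandit feedback they give $T^{2/3}$ in exponential time, or $T^{5/6}$ with an optimization oracle [7]. Their comparators are deterministic and stationary.

SHADOW belongs to group (**B**), and its assumption covers the stochastic setting of [2, 7]. We know of no earlier efficient no-regret algorithm against finite-state controllers in this setting. Our controllers observe states and actions, but not losses. If they could read the losses, the problem would contain the learning of finite automata from examples, which is cryptographically hard [8].

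Several tools come from elsewhere. The projector argument in Proposition 1 is from the literature on recovering signals with unknown shift-invariant structure [9]. We use the optimistic planning of [10], the occupancy polytope of [4], and the perturbed leader of [11]. Restarting an experts algorithm to control its upper tail is an idea of Altschuler and Talwar [12]. Catching up with a policy's trajectory appears in [2, 6]. Pairing a task policy with a backup policy that is learned for its own reachability objective is the architecture of Recovery RL [13] and RecReg [14].

## 2 Preliminaries

We write $\mathrm{TV}$ for total variation distance. The notation $\tilde O$ hides absolute constants and powers of $\log(SAT)$. For $T\ge2$, let
$$J=\lfloor\log_2T\rfloor+1,\qquad \Lambda=\ln(2S^2AT^2),\qquad \Gamma=S^2A\Lambda J .$$

**Adversarial MDPs.** The MDP has $S$ states, $A$ actions, an initial state $s_1$ and an unknown kernel $\mathbf P$. Losses $\ell_t(s,a)\in[0,1]$ are fixed before play begins. In round $t$ the learner sees $s_t$, plays $a_t$, suffers $\ell_t(s_t,a_t)$ and moves to $s_{t+1}\sim\mathbf P(\cdot\mid s_t,a_t)$. It then observes the whole function $\ell_t$ (*full information*) or only its own loss (*bandit feedback*). The state is never reset.

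**Finite-state controllers.** An $m$-state controller $\mathcal C$ has memory $q_t\in\{1,\dots,m\}$. It draws $a_t$ from a distribution determined by $(s_t,q_t)$, and $q_{t+1}$ from a distribution determined by $(q_t,s_t,a_t,s_{t+1})$. The pair $(s_t,q_t)$ is then a Markov chain on $mS$ states, the *product chain*. It may be periodic, reducible or arbitrarily slow to mix. Let $\mu^{\mathcal C}_t(s,a)$ be the probability that $(s_t,a_t)=(s,a)$ under $\mathcal C$.

**Recoverability.** We require that the learner can aim for a given state at a given time.

**Assumption 1.** There are an integer $H\ge1$ and $\rho\in(0,1]$ such that, for all states $s$ and $y$, some policy started at $s$ is at $y$ after exactly $H$ steps with probability at least $\rho$. We call $D=H/\rho$ the *recovery time*.

Every MDP whose transition graph is strongly connected and aperiodic satisfies this for some $H$ and $\rho$. With diameter $\Delta$ and a waiting state, the following argument from [2] gives $H=2r$ and $\rho=1/(4r)$, where $r=\lceil2\Delta\rceil$. By Markov's inequality, any state can be reached within $r$ steps with probability at least $1/2$. Hence some particular travel time from the waiting state to $y$ has probability at least $1/(2r)$. It suffices to go to the waiting state and leave it at the matching moment. Proposition 4 shows that a bound on the diameter alone is not enough.

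**Problem Statement.** We seek a learner that runs in time polynomial in $S$, $A$ and $T$ and minimizes
$$\mathrm{Reg}_m=\sup_{\mathcal C}\ \mathbb E\sum_{t=1}^T\Big(\ell_t(s_t,a_t)-\langle\ell_t,\mu_t^{\mathcal C}\rangle\Big),$$
where $\mathcal C$ ranges over all $m$-state controllers.

## 3 SHADOW: Planning and Recovery

We first give a convex description of the controllers. We then introduce the confidence sets, the backup policy and the task planner, and combine them for each type of feedback. All proofs are in Appendix A.

**Fourier representation.** Let $\Phi$ consist of the functions
$$\mathbf 1\{L\le t<2L\}\cos\frac{2\pi rt}{3L},\qquad \mathbf 1\{L\le t<2L\}\sin\frac{2\pi rt}{3L},$$
where $L\le T$ is a power of two and $0\le r<3L$. They span all functions on $\{1,\dots,T\}$. A vector $w$ indexed by triples $(\phi,s,a)$ has dimension $d\le12SAT$ and defines
$$\mu^w_t(s,a)=\sum_{\phi\in\Phi}w_{\phi,s,a}\,\phi(t).$$
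Since $|\phi|\le1$, we have $\|\mu_t^w-\mu_t^{w'}\|_1\le\|w-w'\|_1$ for every $t$.

**Proposition 1 (Controllers have small Fourier norm).** *For every $m$-state controller $\mathcal C$ and every initial law of its product chain, there is a vector $w$ with $\mu^w_t=\mu^{\mathcal C}_t$ for all $t\le T$ and*
$$\|w\|_1\le R_m:=JS\sqrt{6mA}.$$

The square root of $m$ here is the source of the optimal rate.

**Confidence sets.** A round is a *refresh* if it brings the visit count of $(s_t,a_t)$ to a power of two. Initially $\mathcal P(s,a)$ contains all distributions on states. When the count of $(s,a)$ reaches a power of two $n$, we intersect $\mathcal P(s,a)$ with the constraints
$$\Big|\sqrt{p(s')}-\sqrt{\widehat{\mathbf P}_n(s'\mid s,a)}\Big|\le\sqrt{\Lambda/n}\qquad\text{for all }s', \tag{1}$$
where $\widehat{\mathbf P}_n$ is the empirical distribution of the first $n$ successors. Each constraint is an interval for $p(s')$, whose end points we round outwards to multiples of $1/T$. Let $\mathcal G$ be the event that $\mathbf P$ satisfies all the unrounded constraints. It has probability at least $1-1/T$ (Lemma 1).

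Time is divided into *blocks* of $H$ rounds, padding with zero losses if necessary. Consecutive blocks are grouped into *epochs*. Throughout an epoch, the algorithm uses the sets as they stood at its start, which we call the *frozen* sets.

**Backup policy.** For each target state $y$ we compute
$$V^y_0(s)=\mathbf 1\{s=y\},\qquad V^y_{h+1}(s)=\max_a\ \max_{p\in\mathcal P(s,a)}\langle p,V_h^y\rangle\quad(h<H).$$
The maximizers define an $H$-step *backup policy* and a sequence of kernels. Under those kernels, the policy ends at $y$ with probability exactly $V_H^y(s)$. The algorithm *aborts* at the start of an epoch if some set is empty or some $V_H^y(s)<\rho$, and then plays arbitrarily. Under Assumption 1 this cannot happen on $\mathcal G$.

**Task planner.** A *plan* for block $k$ consists of a start distribution $\alpha_k$ and, for each round of the block, a Markov policy and a kernel whose rows lie in the frozen sets. It defines a random path of $H$ steps. Let $f_k$ be the expected loss of that path and $\beta_k$ the law of its end state. The *cost* of the plan is
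$$g_k=f_k+D\cdot\mathrm{TV}(\beta_{k-1},\alpha_k),$$
with the second term omitted for $k=1$. Thus a plan may begin where the previous one did not end, but it pays one recovery time per unit of displaced probability. A *planner* is any deterministic rule that chooses the plan from the past losses and the frozen sets so far.

Our planner works with the set $\mathcal W_k$ of vectors $w$ for which there are numbers $\nu_t(s,a,s')\ge0$ satisfying
$$\sum_{s,a}\mu_1^w(s,a)=1,\qquad \nu_t(s,a,\cdot)\in\mu_t^w(s,a)\,\mathcal P(s,a)\quad(t\le T),$$
$$\sum_a\mu^w_{t+1}(s',a)=\sum_{s,a}\nu_t(s,a,s')\quad(t<T).$$
Here $\mathcal P$ denotes the frozen sets of block $k$. These constraints are linear, and $\mathcal W_{k+1}\subseteq\mathcal W_k$. Define $z_k$ by $\langle z_k,w\rangle=\sum_{t\in\text{block }k}\langle\ell_t,\mu_t^w\rangle$, so that $\|z_k\|_\infty\le H$. The planner computes
$$w_k=\arg\min_{w\in\mathcal W_k}\ \frac{\psi(w)}\eta+\sum_{i<k}\langle z_i,w\rangle,\qquad \psi(w)=4\ln d\;\|w\|^2_{1+1/\ln d}. \tag{2}$$
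Its plan starts from the state marginal of $\mu^{w_k}$ at the first round of the block. It uses the policies $\pi_t(a\mid s)\propto\mu^{w_k}_t(s,a)$ and the kernels $\nu_t/\mu_t^{w_k}$. Where these are undefined, it uses any action and any member of $\mathcal P(s,a)$.

**Proposition 2 (Planner).** *Let $\eta=2R_m\sqrt{\ln d/(DT)}$. The planner can be implemented in polynomial time so that, on $\mathcal G$, for every $m$-state controller $\mathcal C$ and every number $K$ of blocks played before an abort,*
$$\sum_{k\le K}g_k-\sum_{t\le KH}\langle\ell_t,\mu_t^{\mathcal C}\rangle\le4R_m\sqrt{DT\ln d}+D(SAJ+2).$$

### 3.1 SHADOW for Full Information

Executing the plans directly does not give this bound. Their kernels are slightly wrong, and without mixing a small error can change the state distribution completely.

The shield instead simulates many independent paths of each planner, called *shadows*, and follows one of them. While it is following a shadow, the real transitions serve as that shadow's transitions. When the learner and the shadow are apart, the backup policy tries to reunite them. An alarm restarts the process if the learner's loss exceeds the planned cost by more than a fixed budget. The parameters are
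$$M=\lceil2T\ln(16T)\rceil,\quad \iota=\ln(16JM),\quad \tau=H\Big\lceil\frac{T}{H\Gamma}\Big\rceil,\quad b=\sqrt{D\tau\iota},\quad \lambda=\iota/b .$$

---

**Algorithm 1** SHADOW (full information)

**Input:** $H$, $\rho$, $T$, and $J$ planners, which keep running across epochs.

**For each epoch:**

1. Freeze the confidence sets and compute the backup policies, or abort.
2. Create $M$ shadows for each planner. Give shadow $i$ the cost $C^i=0$ and an independent exponential variable $\xi_i$ of rate $\lambda$.
3. **For each block** $k$:
   1. Give each shadow a start state $x^i_k$. In the first block of the epoch, draw it from its planner's $\alpha_k$ and set $u_k^i=0$. Later, draw it from the maximal coupling of $\beta_{k-1}$ and $\alpha_k$, given the shadow's previous end state. Set $u_k^i=1$ if the two states differ (a *jump*), and $u_k^i=0$ otherwise.
   2. Choose the *leader* $I_k=\arg\min_i(C^i-\xi_i)$.
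   3. If the learner is at $x_k^{I_k}$, execute the policies of the leader's plan and record the real path as the leader's path (a *task block*).
   4. Otherwise, simulate the leader's path from its plan, and execute the backup policy for the end state of that path (a *backup block*).
   5. Simulate the other shadows' paths from their plans. Add $c_k^i=(\text{loss of the path of }i)+Du^i_k$ to each $C^i$.
   6. Let $G$ be the smallest total cost $\sum g_k$ of any planner in this epoch. Raise the *alarm* if the learner's loss in this epoch exceeds $G+126b$.
   7. End the epoch after an alarm, after a refresh, or once it has lasted $\tau$ rounds.

---

If a shadow's previous end state has probability zero under $\beta_{k-1}$, its new start state is drawn from $\alpha_k$.

**Theorem 1 (Shield).** *Let $T\ge16D\iota\Gamma$, and let $N$ be the number of epochs. For any MDP and any $J$ planners, the learner's loss before an abort is at most the total cost of the best planner over the same blocks plus $127bN$. Moreover, $\mathbb E N\le166\Gamma$. The expected overhead is therefore $\tilde O(S\sqrt{ADT})$.*

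The proof does not bound the error in the state distribution. It first shows that alarms are unlikely if the kernels used by the algorithm are correct. Only one transition per round is real, however many shadows there are. A likely alarm would thus distinguish those kernels from $\mathbf P$ along the learner's own trajectory, and the confidence sets allow this only $O(\Gamma)$ times.

We run Algorithm 1 with the planners of Proposition 2 for $m=2,4,\dots,2^J$. If $T<16D\iota\Gamma$, we play arbitrarily.

**Theorem 2 (Regret against finite-state controllers).** *Under Assumption 1 and full information, SHADOW runs in time polynomial in $S$, $A$ and $T$, and for every $m\ge1$,*
$$\mathrm{Reg}_m=\tilde O\big(S\sqrt{mADT}\big).$$

**Corollary 1.** *Without knowing $H$ or $\rho$, a polynomial-time learner achieves $\mathrm{Reg}_m=\tilde O(\max\{H,1/\rho\}\,S\sqrt{mAT})$ for every $m$. With diameter $\Delta$ and a waiting state, this is $\tilde O(\Delta S\sqrt{mAT})$.*

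The last expression is $\sqrt m$ times the UCRL2 bound for fixed losses [10].

### 3.2 SHADOW with Bandit Feedback

At rate $T^{2/3}$ the learner can afford frequent recoveries, so one shadow suffices and no alarm is needed. This variant takes $m$ as input. Let $F_0=(T/(mS^4A^3))^{1/3}$, and play arbitrarily if $F_0<2H$. Otherwise every epoch has length $F=H\lceil F_0/H\rceil$ and proceeds as follows.

1. Freeze the sets and compute the backup policies, or abort. Obtain one plan for the whole epoch from (2), with epochs in place of blocks and with the estimates $\hat\ell_t$ below in place of $\ell_t$. The step size is given in Appendix A.6.
2. Draw a *probe* $(t^*,s^*,a^*)$ uniformly, with $t^*$ among the last $F-H$ rounds of the epoch.
3. Start one shadow from the plan's start distribution. Follow it with task and backup blocks as in Algorithm 1. It never jumps.
4. The two blocks that meet $[t^*-H,t^*]$ are exceptions, in which the shadow is simulated. The learner starts the backup policy for $s^*$ in round $t^*-H$, plays $a^*$ in round $t^*$, and otherwise acts arbitrarily.
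5. Set all estimates of the epoch to zero, except
$$\hat\ell_{t^*}(s^*,a^*)=(F-H)SA\;\frac{\mathbf 1\{s_{t^*}=s^*\}\,\ell_{t^*}(s^*,a^*)}{V_H^{s^*}(s_{t^*-H})}.$$

**Theorem 3.** *Under Assumption 1 and bandit feedback, this algorithm runs in polynomial time and satisfies $\mathrm{Reg}_m=\tilde O(DS^{4/3}A\,m^{1/3}T^{2/3})$.*

## 4 Lower Bounds

Both propositions in this section hold with a known kernel and full information.

**Memory.** Theorem 2 has the optimal dependence on $m$ and $T$, up to logarithms.

**Proposition 3.** *For all $S,m\ge1$ and $T\ge mS$, there is an MDP with $S$ states and three actions, satisfying Assumption 1 with $H=S$ and $\rho=1$, in which every learner has $\mathrm{Reg}_m\ge\frac14\sqrt{mST}$ on some loss sequence.*

**Recoverability.** The recovery time cannot be replaced by the diameter.

**Proposition 4.** *For every $T$ divisible by $10$, there is an MDP with two states, two actions and diameter $1$ in which every learner has $\mathrm{Reg}_1\ge T/100$ on some loss sequence.*

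**Bandit feedback.** Dekel et al. [15] prove a lower bound of order $T^{2/3}$, up to logarithms, for bandits with switching costs. This problem is an MDP in which action $j$ leads to state $j$, so $H=\rho=1$. The exponent of $T$ in Theorem 3 is therefore optimal.

## 5 Conclusion

In a recoverable adversarial MDP, the minimax regret against $m$-state controllers scales as $\tilde\Theta(\sqrt{mT})$. One polynomial-time algorithm attains this rate for all $m$ without knowing the transitions. We do not claim that its dependence on $S$, $A$ and $D$ is optimal. The optimal exponent of $m$ under bandit feedback also remains open.

## A Proofs

### A.1 Proof of Proposition 1

**Proposition 1 (restated).** *Every $m$-state controller has a representation $\mu^{\mathcal C}=\mu^w$ with $\|w\|_1\le JS\sqrt{6mA}$.*

*Proof.* Let $n=mS$, and let $W$ be the transition matrix of the product chain. Fix a pair $(s,a)$ and put $y_t=\mu_t^{\mathcal C}(s,a)$ for all $t\ge1$. Then $y_t=v_0^\top W^{t-1}v_1$, where $v_0$ is the initial law and $v_1$ lists the probability of the pair $(s,a)$ in each product state.

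Fix a power of two $L\le T$. Every window $(y_u,\dots,y_{u+L-1})$ with $u\ge1$ lies in the subspace
$$\{(v^\top W^iv_1)_{0\le i<L}:v\in\mathbb R^n\},$$
which has dimension at most $n$. The squared row norms of the orthogonal projector onto this subspace sum to at most $n$. So some row $\varphi$, with index $j\in\{0,\dots,L-1\}$, has $\|\varphi\|_2^2\le n/L$. The projector fixes every window, and hence
$$y_t=\sum_{i=0}^{L-1}\varphi_i\,y_{t-j+i}\qquad(L\le t<2L).$$
All indices on the right lie in $\{1,\dots,3L\}$.

Let $\omega=e^{2\pi\sqrt{-1}/(3L)}$, and expand $y_u=\sum_{r<3L}\hat y_r\omega^{ru}$ for $1\le u\le3L$. Substitution gives
$$y_t=\sum_{r<3L}\hat y_r\hat\varphi_r\,\omega^{rt}\quad(L\le t<2L),\qquad\text{where }\hat\varphi_r=\sum_i\varphi_i\omega^{r(i-j)}.$$
By Parseval's identity,
$$\sum_r|\hat\varphi_r|^2=3L\|\varphi\|_2^2\le3n,\qquad \sum_r|\hat y_r|^2=\frac1{3L}\sum_{u\le3L}y_u^2=:e(s,a).$$
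Cauchy–Schwarz gives $\sum_r|\hat y_r\hat\varphi_r|\le\sqrt{3n\,e(s,a)}$. Taking real parts yields cosine and sine coefficients of total absolute value at most $\sqrt{6n\,e(s,a)}$.

Each $\mu_u^{\mathcal C}$ is a probability vector, so $\sum_{s,a}e(s,a)\le1$ and $\sum_{s,a}\sqrt{e(s,a)}\le\sqrt{SA}$. Each of the $J$ values of $L$ therefore contributes at most $\sqrt{6nSA}=S\sqrt{6mA}$. ∎

### A.2 Proof of Proposition 2

**Proposition 2 (restated).** *On $\mathcal G$, over every initial sequence of blocks, the planner's cost exceeds the loss of any $m$-state controller by at most $4R_m\sqrt{DT\ln d}+D(SAJ+2)$.*

*Proof.* For $p\in(1,2]$, the function $\frac12\|w\|_p^2$ is $(p-1)$-strongly convex in $\|\cdot\|_p$ [16]. For $p=1+1/\ln d$ we have $\|w\|_p\le\|w\|_1\le e\|w\|_p$. Thus $\psi$ is $1$-strongly convex in $\|\cdot\|_1$.

Let $w^*$ be the vector from Proposition 1, so $\psi(w^*)\le4R_m^2\ln d$. On $\mathcal G$ it lies in every $\mathcal W_k$, with $\nu_t(s,a,s')=\mu^{\mathcal C}_t(s,a)\mathbf P(s'\mid s,a)$.

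*Loss.* Write $\Psi_k$ for the objective in (2), and let $\delta_k=\|w_{k+1}-w_k\|_1$. For the analysis, take $\mathcal W_{K+1}=\mathcal W_K$. Since $w_{k+1}\in\mathcal W_k$, strong convexity gives
$$\begin{aligned}\Psi_{k+1}(w_{k+1})&\ge\Psi_k(w_k)+\frac{\delta_k^2}{2\eta}+\langle z_k,w_k\rangle-\|z_k\|_\infty\delta_k\\&\ge\Psi_k(w_k)+\langle z_k,w_k\rangle-\frac\eta2\|z_k\|_\infty^2 .\end{aligned}$$
Sum over $k$, and use $\Psi_1\ge0$ and $\Psi_{K+1}(w_{K+1})\le\Psi_{K+1}(w^*)$. This gives
$$\sum_{k\le K}\langle z_k,w_k-w^*\rangle\le\frac{4R_m^2\ln d}\eta+\frac\eta2\sum_{k\le K}\|z_k\|^2_\infty . \tag{3}$$
The constraints defining $\mathcal W_k$ ensure that the plan's path has marginals $\mu^{w_k}_t$. Hence $f_k=\langle z_k,w_k\rangle$. The last term of (3) is at most $\eta HT/2\le\eta DT/2$.

*Displacement.* Suppose $\mathcal W_{k+1}=\mathcal W_k$. Adding the strong convexity inequalities at the two minimizers gives $\delta_k^2/\eta\le\langle z_k,w_k-w_{k+1}\rangle$, so $\delta_k\le\eta H$. The laws $\beta_k$ and $\alpha_{k+1}$ are the state marginals of $\mu^{w_k}$ and $\mu^{w_{k+1}}$ in the same round. Thus $\mathrm{TV}(\beta_k,\alpha_{k+1})\le\eta H/2$.

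The sets change at most $SAJ$ times, so the displacement terms total at most $\eta DT/2+DSAJ$. With the stated $\eta$, the exact minimizers satisfy the bound $4R_m\sqrt{DT\ln d}+DSAJ$.

*Computation.* Problem (2) is a convex program over a rational polyhedron of polynomial size in the variables $(w,\nu)$, after rounding the values $\phi(t)$ to polynomially many bits. Its minimizer has polynomially bounded norm. The ellipsoid method [17] and strong convexity give, deterministically and in polynomial time, a flow $\nu$ that satisfies the flow and confidence constraints exactly and whose marginals are within $1/T$ of $\mu_t^{w_k}$ in $\ell_1$ for every $t$. Using this flow adds at most $1$ to the loss and $D$ to the displacement terms. ∎

### A.3 Auxiliary Lemmas

In each round before an abort, the learner's action comes with a distribution $\tilde p_t$ in the frozen set $\mathcal P(s_t,a_t)$. It is the row of the plan's kernel or of the backup kernel. In the remaining rounds of Section 3.2 it is any member of the set. We call $\tilde p_t$ the *declared* distribution and put
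$$h_t=1-\sum_{s'}\sqrt{\mathbf P(s'\mid s_t,a_t)\,\tilde p_t(s')}=\frac12\sum_{s'}\Big(\sqrt{\mathbf P(s'\mid s_t,a_t)}-\sqrt{\tilde p_t(s')}\Big)^2 .$$
A round is *clean* if neither it nor an earlier round of its epoch is a refresh. This is determined before $s_{t+1}$ is drawn.

**Lemma 1.** *We have $\Pr(\mathcal G)\ge1-1/T$ and $\mathbb E\sum_{t\text{ clean}}h_t\le5\Gamma$.*

*Proof.* Generate the successors of each pair $(s,a)$ in advance as an i.i.d. sequence. Binary relative entropy satisfies $\mathrm{kl}(x\|p)\ge(\sqrt x-\sqrt p)^2$. By Chernoff's bound, $\mathbf P$ violates a given constraint (1) with probability at most $2e^{-\Lambda}$. A union bound over the $S^2AJ$ constraints proves the first claim.

A clean visit to $(s,a)$ brings its count into an interval $(n,2n)$, where $n$ is a power of two. The $n$th visit was a refresh, so it belongs to an earlier epoch, and the frozen set includes the constraints for $n$. On $\mathcal G$, the square roots of corresponding entries of $\mathbf P$ and $\tilde p_t$ therefore differ by at most $2\sqrt{\Lambda/n}+\sqrt{1/T}\le3\sqrt{\Lambda/n}$. Hence $h_t\le4.5S\Lambda/n$.

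There are fewer than $n$ such visits for each $(s,a,n)$, so the sum is at most $4.5\Gamma$ on $\mathcal G$. The complement of $\mathcal G$ contributes at most $1\le\Gamma/2$ to the expectation. ∎

The next lemma is a version of the subadditivity of Hellinger distance (cf. [18]). We include a short proof.

**Lemma 2.** *Let $\mathbb P$ and $\mathbb Q$ be the laws of two runs of a randomized procedure with a bounded number of rounds. Suppose they differ only in that $s_{t+1}$ is drawn from $p_t$ under $\mathbb P$ and from $q_t$ under $\mathbb Q$, where $p_t$ and $q_t$ depend on the history. With $\gamma_t=1-\sum_{s'}\sqrt{p_t(s')q_t(s')}$,*
$$\mathrm{TV}(\mathbb P,\mathbb Q)\le4\Big(\mathbb E_{\mathbb P}\sum_t\gamma_t\Big)^{1/2}.$$

*Proof.* Work under $\mathbb P$. Let $Z_t=\prod_{u\le t}\sqrt{q_u(s_{u+1})/p_u(s_{u+1})}$, and let $Z$ be its final value. Then $\mathrm{TV}(\mathbb P,\mathbb Q)=\mathbb E(1-Z^2)_+$.

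Given the history before $s_{t+1}$ is drawn, $Z_t$ has mean $(1-\gamma_t)Z_{t-1}$ and second moment at most $Z_{t-1}^2$. The conditional mean of $(1-Z_t)^2$ is thus at most $(1-Z_{t-1})^2+2Z_{t-1}\gamma_t$.

Let $\sigma$ be the first round with $Z_t\ge2$, or the last round if there is none. Then $\mathbb E(1-Z_\sigma)^2\le4\,\mathbb E\sum_t\gamma_t$. In both cases $(1-Z^2)_+\le2|1-Z_\sigma|$. Cauchy–Schwarz completes the proof. ∎

Given the history at the start of an epoch, we compare three laws for that epoch.

- In the **real** epoch, all transitions of the learner follow $\mathbf P$.
- In the **hybrid** epoch, clean rounds follow $\tilde p_t$ and the others follow $\mathbf P$.
- In the **ideal** epoch, all rounds follow $\tilde p_t$, the sets stay frozen, and neither a refresh nor an alarm ends the epoch.

The hybrid and ideal epochs can be coupled to agree until the first refresh or alarm. Let $\bar h$ be the real conditional expectation of $\sum h_t$ over the clean rounds of the epoch. Lemmas 1 and 2 give
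$$\mathrm{TV}(\text{real},\text{hybrid})\le4\sqrt{\bar h},\qquad \mathbb E\sum_{\text{epochs}}\bar h\le5\Gamma . \tag{4}$$

### A.4 Proof of Theorem 1

The hypothesis $T\ge16D\iota\Gamma$ implies $16D\iota\le\tau\le2T/\Gamma\le T$. Consequently,
$$D\iota\le b/4,\qquad D\lambda\le1/4,\qquad D\lambda\tau=b .$$

**Lemma 3.** *In the ideal epoch, the alarm is raised with probability at most $1/4$.*

*Proof.* Number the blocks from the start of the epoch. The losses are fixed and the sets are frozen, so all plans are deterministic. Let $G_k$ and $C_k^i$ be the values of $G$ and $C^i$ after block $k$. The sequence $G_k$ is deterministic and nondecreasing.

The learner loses at most $\tau$ in the epoch, so no alarm is raised once $G_k>\tau$. Let $\kappa$ be the last block with $G_\kappa\le\tau$. If there is none we are done. Otherwise it suffices to consider $k\le\kappa$.

In a task block, the leader's path has the same conditional law as a simulated path. So, given $\xi$ and the past, the shadows' next start states and paths have a product law that depends only on their previous end states. It follows that the shadows are independent of one another and of $\xi$. By induction, each shadow starts block $k$ with law $\alpha_k$ and ends it with law $\beta_k$. Its expected cost in that block is at most its planner's $g_k$.

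We establish four events, each with failure probability at most $1/16$.

*(a) Some shadow is good.* Fix $k\le\kappa$ and a planner that attains $G_k$. By Markov's inequality, each of its shadows has $C_k^i>G_k+1$ with probability at most $1-1/(T+1)$. Since $Te^{-M/(T+1)}\le1/16$, we may assume
$$\min_iC^i_k\le G_k+1\qquad\text{for all }k\le\kappa .$$

*(b) The perturbations are small.* We have $\Pr(\max_i\xi_i>b)\le JMe^{-\iota}=1/16$. Also, $\mathbb E\max_i\xi_i\le(1+\ln JM)/\lambda\le b$.

*(c) The leader seldom changes.* Let $U$ count the blocks $k\le\kappa$ with $I_{k+1}\ne I_k$, where $I_{k+1}=\arg\min_i(C^i_k-\xi_i)$. The quantity $\min_i(C_k^i-\xi_i)$ starts at $-\max_i\xi_i$ and never decreases. It grows by $c_k^{I_k}$ whenever $I_{k+1}=I_k$. As $c_k^i\le2D$, for every $k\le\kappa$,
$$\sum_{r\le k}c_r^{I_r}\le\min_iC_k^i+\max_i\xi_i+2DU . \tag{5}$$

Condition on all shadows and on all perturbations except $\xi_i$. Then $I_k=i$ exactly when $\xi_i$ exceeds some threshold $v\ge0$, ignoring ties. If $\xi_i>v+c_k^i$, then also $I_{k+1}=i$. By memorylessness, leader $i$ is replaced with probability at most $\lambda c^i_k$. Together with (5) and $\mathbb E\min_iC^i_\kappa\le\tau$, this gives
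$$\mathbb EU\le\lambda\,\mathbb E\sum_{r\le\kappa}c_r^{I_r}\le\lambda(\tau+b+2D\,\mathbb EU).$$
Therefore $D\,\mathbb EU\le2D(\lambda\tau+\iota)\le2.5b$. By Markov's inequality, we may assume $DU\le40b$.

*(d) Recoveries are short.* Call a backup block *successful* if the learner ends at the leader's end state. Given the past and the target, backup block $r$ is successful with some probability $p_r\ge\rho$. Summing $1-\mathbf 1\{\text{success}\}/p_r$ over backup blocks gives a martingale with total variance at most $\tau/(H\rho)$. By the $L^2$ maximal inequality, we may assume that it never exceeds $4\sqrt{\tau/(H\rho)}$.

Let $B_k$ and $Y_k$ count the backup blocks and the successful ones among the first $k$ blocks. On this event,
$$HB_k\le DY_k+4\sqrt{D\tau}\le DY_k+4b .$$

*Combining the events.* After a task block or a successful backup block, the next block is a task block unless the leader changes or jumps. Each success after the first is thus preceded by its own change or jump, so
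$$Y_k\le1+U+\sum_{r\le k}u_r^{I_r}.$$
In a task block the learner suffers the loss of the leader's path, and in a backup block it suffers at most $H$. Its loss in the first $k$ blocks is therefore at most
$$\begin{aligned}\sum_{r\le k}\big(c_r^{I_r}-Du_r^{I_r}\big)+HB_k&\le\sum_{r\le k}c_r^{I_r}+D+DU+4b\\&\le G_k+1+D+5b+3DU\\&\le G_k+126b .\end{aligned}$$
With probability at least $3/4$, this holds for all $k\le\kappa$. ∎

**Theorem 1 (restated).** *The loss before an abort is at most the cost of the best planner plus $127bN$, and $\mathbb EN\le166\Gamma$.*

*Proof.* No alarm is raised before the last block of an epoch. The loss in an epoch is thus at most the final value of $G$ plus $126b+H\le127b$. For any fixed planner, $G$ is at most its cost in that epoch. Summing over epochs proves the first claim.

Call an epoch *wasted* if it ends with an alarm and contains no refresh. By Lemma 3 and the coupling, the hybrid epoch is wasted with probability at most $1/4$. By (4), the real epoch is wasted with conditional probability at most
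$$\tfrac14+4\sqrt{\bar h}\le\tfrac12+16\bar h .$$
Every other epoch contains a refresh, has length $\tau$, or is the last one. There are at most $SAJ+T/\tau+1\le3\Gamma$ of these. Hence
$$\mathbb EN\le3\Gamma+\tfrac12\mathbb EN+80\Gamma,$$
and $\mathbb EN\le166\Gamma$. Finally, $b\Gamma\le\sqrt{2D\iota\Gamma T}=\tilde O(S\sqrt{ADT})$. ∎

### A.5 Proof of Theorem 2 and Corollary 1

**Theorem 2 (restated).** *SHADOW runs in polynomial time and has $\mathrm{Reg}_m=\tilde O(S\sqrt{mADT})$ for every $m$.*

*Proof.* If $T<16D\iota\Gamma$ or $m>T$, the bound follows from $\mathrm{Reg}_m\le T$. Otherwise one planner is tuned to a memory size between $m$ and $2m$, and its benchmark includes all $m$-state controllers. Apply Theorem 1, and apply Proposition 2 to that planner. The complement of $\mathcal G$ contributes at most $1$, so
$$\mathbb E\sum_{t\text{ before an abort}}\Big(\ell_t(s_t,a_t)-\langle\ell_t,\mu_t^{\mathcal C}\rangle\Big)\le\tilde O\big(S\sqrt{mADT}\big)+D(SAJ+2). \tag{6}$$
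Since $D\Gamma\le T$, the last term is at most $2D\Gamma\le2\sqrt{D\Gamma T}$. Under Assumption 1 an abort has probability at most $1/T$, so the later rounds contribute at most $1$.

Each block requires $J$ convex programs, $JM$ simulated paths and at most $S$ dynamic programs. All have size polynomial in $S$, $A$ and $T$. ∎

*Proof of Corollary 1.* Run SHADOW with parameters $(2^i,2^{-i})$ in place of $(H,\rho)$, starting from $i=0$. After an abort, increase $i$ and start again with fresh counts, padding the remaining losses with zeros.

Inequality (6) did not use Assumption 1, and it holds for every initial law of the product chain. Conditionally on the past, it therefore applies to each run against the remaining part of the sequence $\mu^{\mathcal C}$. Run $i$ contributes $\tilde O(2^iS\sqrt{mAT})$.

Assumption 1 is preserved when $H$ increases, since the extra steps can be played first. It is also preserved when $\rho$ decreases. The first run with $2^i\ge\max\{H,1/\rho\}$ thus aborts with probability at most $1/T$. Summing the geometric series proves the claim. ∎

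### A.6 Proof of Theorem 3

**Theorem 3 (restated).** *The algorithm of Section 3.2 has $\mathrm{Reg}_m=\tilde O(DS^{4/3}A\,m^{1/3}T^{2/3})$.*

*Proof.* The claimed bound is $\tilde O(DT/F_0)$, which is trivial if $F_0<2H$. Otherwise pad $T$ to a multiple of $F$, and put $K=T/F$ and $Q=FSAD$. The estimated loss vectors satisfy $\|\hat z_k\|_\infty\le Q$. We use the step size $\eta=R_m\sqrt{8\ln d/K}/Q$.

Fix a controller $\mathcal C$. For each epoch $k$ played before an abort, let $\mu^k_t$ denote the marginals of its plan, and define
$$X_k=\sum_{t\in\text{epoch }k}\Big(\ell_t(s_t,a_t)-\langle\ell_t,\mu_t^{\mathcal C}\rangle-\langle\hat\ell_t,\mu_t^{k}-\mu_t^{\mathcal C}\rangle\Big).$$
Then $|X_k|\le2Q$.

*The ideal epoch.* The shadow has the law of the plan. The backup blocks before the probe stop at the first success, and so do those after it. Their expected number is at most $2/\rho$. Counting the two probe blocks, the learner's expected loss is at most $\sum_t\langle\ell_t,\mu^{k}_t\rangle+2D+2H$.

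The probe reaches $s^*$ with conditional probability exactly $V_H^{s^*}(s_{t^*-H})$. Hence $\mathbb E\hat\ell_t=\ell_t$ outside the first block. The first block contributes at most $H$ more, so $\mathbb E_{\rm ideal}X_k\le5D$.

*The real epoch.* The hybrid and ideal epochs differ only if a refresh occurs. Applying (4) twice gives
$$\mathrm{TV}(\text{real},\text{ideal})\le8\sqrt{\bar h}+\Pr_{\rm real}(\text{refresh}).$$
At most $\min\{K,\Gamma\}\le\sqrt{K\Gamma}$ epochs contain a refresh. By (4) and Cauchy–Schwarz, the expected sum of these distances is at most $19\sqrt{K\Gamma}$. Therefore
$$\mathbb E\sum_kX_k\le5DK+76Q\sqrt{K\Gamma}.$$

*The planner.* On $\mathcal G$, inequality (3) bounds the sum of the terms $\langle\hat\ell_t,\mu_t^{k}-\mu_t^{\mathcal C}\rangle$ by $R_mQ\sqrt{8K\ln d}$. Approximate optimization, the complement of $\mathcal G$ and the rounds after an abort add $O(SAD)$ in expectation. Altogether,
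$$\mathrm{Reg}_m=\tilde O\Big(\frac{DT}F+D\sqrt{mS^4A^3FT}\Big).$$
Since $F_0\le F\le2F_0$ and $mS^4A^3=T/F_0^3$, both terms are $\tilde O(DT/F_0)$. The running time is bounded as in Theorem 2. ∎

### A.7 Proof of Propositions 3 and 4

*Proof of Proposition 3.* Arrange the states in a cycle. Actions $0$ and $1$ advance one step. The third action stays in place and has loss $1$. Any state can then be reached in exactly $S$ steps.

In each round, a fair coin gives loss $0$ to one of the actions $0,1$ and loss $1$ to the other. Every learner has expected loss at least $T/2$.

A controller that never waits and counts laps modulo $m$ knows $t$ modulo $mS$. It can thus use a separate action for each residue class. Each class contains $r\ge T/(2mS)$ rounds. By Khintchine's inequality, the better action for that class has expected loss at most $r/2-\frac12\sqrt{r/2}$. Summing over the $mS$ classes gives expected regret at least $\frac14\sqrt{mST}$. Some fixed sequence of coins attains this value. ∎

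*Proof of Proposition 4.* The states are $0$ and $1$, with $s_1=1$. Action *flip* always changes the state, so the diameter is $1$. Action *slip* changes it with probability $1-1/T$. The phase $\zeta_t=(s_t+t)\bmod2$ starts at $0$ and changes with probability at most $1/T$ per round.

Let $L=T/10$ and $\sigma\in\{0,1\}$. The loss is $\mathbf 1\{\zeta_t\ne\sigma\}$ in the last $L$ rounds and zero before. The probability $u$ that the learner has $\zeta_{T-L+1}=1$ does not depend on $\sigma$. In the last $L$ rounds, $\Pr(\zeta_t=1)$ stays within $0.1$ of $u$.

- If $\sigma=0$, the learner loses at least $L(u-0.1)$, while always playing *flip* loses nothing.
- If $\sigma=1$, the learner loses at least $L(0.9-u)$. Always playing *slip* gives $\Pr(\zeta_t=1)=\frac12\big(1-(1-2/T)^{t-1}\big)>0.4$ in the last $L$ rounds, and so loses at most $0.6L$.

The two regrets sum to at least $0.2L$, so one of them is at least $T/100$. ∎
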